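# The First-Order Knock-out Bias of Small-Jump Truncation for SDEs Driven by Isotropic Stable Noise of Index Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuously monitored knock-out options on the solution of a stochastic differential equation (SDE) driven by an isotropic stable process of index $\phi\in(0,1)$, possibly without its large jumps. The coefficient is smooth and invertible, there is no drift, and the domain is smooth, bounded and connected, in any dimension. Such equations are simulated by deleting the jumps smaller than $\delta$, or by replacing them with finitely many others. For Lipschitz payoffs, and replacements with a rescaled radial Lipschitz density, we prove that the bias is $\ell U\delta+o(\delta)$. The factor $U$ does not depend on the scheme and is positive for non-negative, non-zero payoffs. The factor $\ell$ is an explicit logarithmic integral which does not depend on the coefficient, the domain or the payoff.

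Deletion gives $\ell>0$, and so does a uniform replacement with matched variance. Exactly one intensity of uniform replacement gives $\ell=0$. It removes the first-order bias in all such domains at once, at the same order of cost and without moving the barrier. For $C^{1+\eta}$ payoffs with $0<\eta<\min\{\phi/2,1-\phi\}$, the bias is then $\mathcal O(\delta^{1+\eta})$.

## 1 Introduction

Pure-jump Lévy processes are widely used as models of prices and of anomalous transport. Many quantities of interest involve a barrier: the value of a knock-out option, a probability of default, or the probability that a particle has not left a region. Each is obtained from an expectation
$$\mathbb E\big[f(Y_T)\,\mathbb I\{Y_t\in D\text{ for all }t\le T\}\big],$$
where $Y$ solves a Lévy-driven SDE.

When the noise has infinitely many jumps, a standard approach is to delete those smaller than a threshold $\delta$ [8]. For symmetric noise without drift, the resulting path is piecewise constant. It can be simulated and monitored exactly, so the threshold is the only source of bias. Jasra, Law and Osei [15] build a multilevel particle filter on this scheme and price a discretely monitored knock-out call with stable noise of index $\phi=1/2$. Their analysis bounds the weak error by the strong error, of order $\delta^{1-\phi/2}$, and needs Lipschitz potentials, which excludes the knock-out indicator. We ask *what the deleted jumps do to the price when the barrier is monitored continuously, and whether this can be undone without reference to the barrier*.

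The closest earlier results that we know are those of Dia [9] for real Lévy processes. For the noise considered here, they give a bias $\mathcal O(\delta^{2-\phi})$ for smooth payoffs without a barrier. Under a density condition, they give a bias $\mathcal O(\delta^{q})$, for every $q<1-\phi/2$, for the distribution function of the supremum. Without a barrier, the scheme can be improved by a Gaussian term [2] or by matching moments of the Lévy measure [17]; time-dependent thresholds are studied in [16]. For Dirichlet problems, [11] proves convergence of approximations with finite jump intensity. Rates are obtained in [7] under a smoothness hypothesis on the solution which fails here.

We show that for $\phi<1$, under Assumption 2.1 below, the bias for a non-negative, non-zero Lipschitz payoff has exact order $\delta$. This lies strictly between the two rates above. Within a class of radial replacements of the small jumps, the term of order $\delta$ vanishes if and only if
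$$\int_0^\infty \log\frac{\psi(\xi)}{\psi_0(\xi)}\,\frac{d\xi}{\xi^2}=0,$$
where $\psi$ and $\psi_0$ are the characteristic exponents of the rescaled scheme and of the stable process. Matching the variance does not ensure this condition. Adding uniformly distributed small jumps at a suitable rate, which depends only on $\delta$, $\phi$ and the dimension, does.

The error caused by monitoring on a *time grid* is better understood. The idea of correcting it by moving the barrier is due to Siegmund [20] and to Broadie, Glasserman and Kou [5]. It was extended to diffusions in domains in [12]; see [4] for the grid error of Lévy processes. Our integral is an analogue of Siegmund's, and integrals of this form appear for Lévy flights on a half-line [6, 18]. We also obtain a barrier shift for jump truncation. Like the classical shift, it requires the geometry of the boundary, whereas the corrected jump law does not.

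The proof has two difficulties. First, the price behaves like $\operatorname{dist}(y,\partial D)^{\phi/2}$, so a Taylor expansion of the generator fails in the layer which produces the leading error. We replace this power by a renewal function. Second, the payoff need not vanish at the barrier, so the solution is singular at maturity. We therefore work with resolvents, for which polynomial bounds in the spectral parameter suffice.

Section 2 describes the model and the approximations. Section 3 gives the corrected scheme and the main theorem. Section 4 treats the barrier option of [15]. The theorem is proved in Appendix A.

## 2 Approximating Killed SDEs Driven by Lévy Processes

### 2.1 The Model

Consider the equation
$$dY_t=a(Y_{t-})\,dX_t,\qquad Y_0=y\in D\subset\mathbb R^d. \tag{1}$$

**Assumption 2.1.**

(i) $X$ is the sum of its jumps and has Lévy measure $\nu(dx)=|x|^{-d-\phi}\,\mathbb I\{|x|\le x^*\}\,dx$, where $\phi\in(0,1)$ and $x^*\in(0,\infty]$.

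(ii) $a:\mathbb R^d\to\mathbb R^{d\times d}$ is smooth and bounded together with all its derivatives. The matrices $a(y)$ have uniformly bounded inverses.

(iii) $D$ is open, bounded and connected, with $C^\infty$ boundary.

For a payoff $f$ on $\overline D$, put
$$u[f](T,y)=\mathbb E\big[f(Y_T)\,\mathbb I\{Y_t\in D\text{ for all }t\le T\}\big].$$

Near $\partial D$, let $\varrho$ be the signed distance to $\partial D$ in the Riemannian metric $(aa^T)^{-1}$. Extend it to a smooth function which is positive in $D$, negative outside $\overline D$, and constant outside a compact set. Then there is $r_0>0$ with
$$|a^T\nabla\varrho|=1\quad\text{on }\{|\varrho|\le r_0\}. \tag{2}$$
We write $D_r=\{\varrho>r\}$.

### 2.2 Compound Poisson Approximations

A *profile* is a radial function $k\ge0$ on $\mathbb R^d$ which is Lipschitz on $\{|x|<1\}$ and equals $|x|^{-d-\phi}$ for $|x|\ge1$. Put
$$k_0(x)=|x|^{-d-\phi},\qquad k_\delta(x)=\delta^{-d-\phi}k(x/\delta)\quad(0<\delta<x^*).$$
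Let $Y^\delta$ solve (1) driven by the compound Poisson process with Lévy density $k_\delta(x)\mathbb I\{|x|\le x^*\}$. It makes $\mathcal O(\delta^{-\phi})$ jumps per unit time on average. Allowing an inward shift of the barrier by $\theta\delta$, $\theta\ge0$, we define
$$u^{\delta,\theta}[f](T,y)=\mathbb E\big[f(Y^\delta_T)\,\mathbb I\{Y^\delta_t\in D_{\theta\delta}\text{ for all }t\le T\}\big].$$

The simplest profiles equal a constant $\kappa\ge0$ on the unit ball. The scheme of [8, 15] is $\kappa=0$. The covariance of the deleted jumps is restored by
$$\kappa_{\rm var}=\frac{d+2}{2-\phi}.$$

## 3 Bias Correction for Lévy-driven SDEs

### 3.1 The Boundary Constant

For $\xi\in\mathbb R$ let
$$\psi(\xi)=\int(1-\cos\xi x_1)\,k(x)\,dx,\qquad \psi_0(\xi)=\int(1-\cos\xi x_1)\,k_0(x)\,dx=A|\xi|^\phi,$$
and define
$$\ell(k)=-\frac1\pi\int_0^\infty\log\frac{\psi(\xi)}{\psi_0(\xi)}\,\frac{d\xi}{\xi^2}. \tag{3}$$
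The logarithm is $\mathcal O(\xi^{2-\phi})$ at zero and $\mathcal O(\log\xi)$ at infinity. As $\phi<1$, the integral converges absolutely. We write $\ell_\kappa$ for its value when $k=\kappa$ on the unit ball.

**Proposition 3.1.** *Let $\phi\in(0,1)$ and $d\ge1$. The map $\kappa\mapsto\ell_\kappa$ is continuous and strictly decreasing, and it has a unique zero $\kappa_*$. Moreover $\kappa_*>d+1+\phi>\kappa_{\rm var}$. In particular, $\ell_0>\ell_{\kappa_{\rm var}}>0$.*

*Proof.* For $\xi>0$, $\psi(\xi)$ is an affine function of $\kappa$ with positive slope. This gives strict monotonicity. Continuity and the limit $\ell_\kappa\to-\infty$ follow by dominated and monotone convergence.

Next use $\log m<m-1$ for $m\ne1$, and $\int_0^\infty(1-\cos\xi x_1)\xi^{-2-\phi}d\xi=C|x_1|^{1+\phi}$. By Fubini's theorem, there are $C',C''>0$ with
$$\ell_\kappa>C'\int_{|x|<1}|x_1|^{1+\phi}(k_0(x)-\kappa)\,dx=C''\Big(1-\frac{\kappa}{d+1+\phi}\Big).$$
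Finally, $(d+1+\phi)(2-\phi)=d+2+(d+\phi)(1-\phi)>d+2$. $\square$

### 3.2 The Corrected Scheme

The number $\kappa_*$ depends only on $d$ and $\phi$, so it is computed once from (3).

**Algorithm 1: Corrected truncation.** Let $\lambda_1=\nu(|x|\ge\delta)$ and $\lambda_2=\kappa_*\delta^{-\phi}\operatorname{vol}\{|x|<1\}$. Start from $t=0$ and $Y=y$.

1. Add to $t$ an exponential variable of rate $\lambda_1+\lambda_2$. If $t>T$, return $f(Y)$.
2. With probability $\lambda_1/(\lambda_1+\lambda_2)$, draw $x$ from $\nu$ conditioned on $|x|\ge\delta$. Otherwise draw $x$ uniformly from $\{|x|<\delta\}$.
3. Replace $Y$ by $Y+a(Y)x$. If $Y\notin D$, return $0$. Otherwise go to 1.

The output has mean $u^{\delta,0}[f](T,y)$, for the profile with $\kappa=\kappa_*$.

#### 3.2.1 Theoretical Result

**Theorem 3.2.** *Suppose that Assumption 2.1 holds. Let $T>0$, $y\in D$, and let $f$ be Lipschitz on $\overline D$. There is a number $U=U[f](T,y)$ with the following properties.*

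*(i) For every profile $k$ and every $\theta\ge0$, as $\delta\to0$,*
$$u^{\delta,\theta}[f](T,y)=u[f](T,y)+(\ell(k)-\theta)\,U\,\delta+o(\delta).$$

*(ii) If $f\ge0$ and $f\not\equiv0$, then $U>0$.*

*(iii) If $\theta=\ell(k)\geq 0$, $\;0<\eta<\min\{\phi/2,1-\phi\}$ and $f\in C^{1+\eta}(\overline D)$, then for small $\delta$*
$$\big|u^{\delta,\theta}[f](T,y)-u[f](T,y)\big|\le C\,\|f\|_{C^{1+\eta}}\,\delta^{1+\eta},$$
*where $C$ does not depend on $f$ or $\delta$.*

The proof is in Appendix A. For payoffs as in (ii), the unshifted scheme has bias $o(\delta)$ if and only if $\ell(k)=0$. Table 1 lists four cases, with the expected cost of reaching mean square error $\mathcal O(\epsilon^2)$ by averaging $\epsilon^{-2}$ independent paths.

| Scheme | $(\kappa,\theta)$ | Bias | Cost |
|---|---|---|---|
| Deletion | $(0,0)$ | exact order $\delta$ | $\mathcal O(\epsilon^{-2-\phi})$ |
| Matched variance | $(\kappa_{\rm var},0)$ | exact order $\delta$ | $\mathcal O(\epsilon^{-2-\phi})$ |
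| Deletion, shifted barrier | $(0,\ell_0)$ | $\mathcal O(\delta^{1+\eta})$ | $\mathcal O(\epsilon^{-2-\phi/(1+\eta)})$ |
| Algorithm 1 | $(\kappa_*,0)$ | $\mathcal O(\delta^{1+\eta})$ | $\mathcal O(\epsilon^{-2-\phi/(1+\eta)})$ |

*Table 1. Here $f\in C^{1+\eta}(\overline D)$ is non-negative and non-zero, and $\eta$ is as in Theorem 3.2(iii).*

**Remark 3.3.** For $\phi\ge2/3$, the exponent in (iii) can be taken arbitrarily close to the barrier-free exponent $2-\phi$. We do not claim that it is optimal for smaller $\phi$. The theorem does not cover $\phi\ge1$, a drift, a non-isotropic Lévy measure, or a Gaussian replacement of the small jumps.

## 4 Example: Barrier Option

Take the model of [15, Section 4], in which $d=1$, $\phi=1/2$, $x^*=1$ and $dY_t=Y_{t-}dX_t$. Let $f(y)=\max\{y-S,0\}$ and $D=(b_-,b_+)$, with $0<b_-<b_+<\infty$ and $S<b_+$. The coefficient may be changed away from $\overline D$ without changing any price, so Theorem 3.2 applies. The value $b_-=0$ used in the simulations of [15] is not covered, because the coefficient vanishes there.

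At level $l$, with $h_l=2^{-l}$, the threshold of [15] is $\delta_l=(2^{l-2}+1)^{-2}\sim16h_l^2$. For large $l$, the scheme therefore overprices the continuously monitored call by
$$16\,\ell_0\,U\,h_l^2+o(h_l^2).$$
The weak rate is exactly $2$. The strong error would suggest $3/2$, while the variance of the deleted jumps decays at rate $3$.

The leading term is removed by Algorithm 1, or by using the barriers $b_-e^{\ell_0\delta_l}$ and $b_+e^{-\ell_0\delta_l}$. A coarse quadrature of (3) gives
$$\ell_0\approx0.29,\qquad \ell_{\kappa_{\rm var}}=\ell_2\approx0.06,\qquad\kappa_*\approx2.7.$$
These values are indicative and are not used in any proof. Algorithm 1 multiplies the jump rate asymptotically by $1+\kappa_*/2$.

**Remark 4.1.** The result also constrains discrete monitoring. Let $u_n$ and $u_n^\delta$ be the exact and truncated prices with $n$ equally spaced monitoring dates. Along $n=2^j$, $u_n^\delta$ decreases to $u^{\delta,0}$, since the paths are piecewise constant. Also $u_n$ decreases to a limit which does not depend on $\delta$. Whether or not this limit equals $u$, Theorem 3.2 gives
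$$\liminf_{\delta\to0}\ \delta^{-1}\sup_n|u_n^\delta-u_n|\ \ge\ \ell_0U>0.$$
So no bound $o(\delta)$ holds uniformly in the number of dates.

## A Theoretical Results

Put $s=\phi/2$. Fix a profile $k$, a number $\theta\ge0$, and exponents
$$0<\eta<\min\{s,1-\phi\},\qquad \eta<\gamma<s.$$
Write $\ell=\ell(k)$ and $r_+^p=r^p\,\mathbb I\{r>0\}$. Throughout, $\delta$ is small. The constants $C,c,N$ may change from line to line, but do not depend on $\delta$, $f$ or the spectral parameter $\lambda$. In the lemmas they do not depend on $y$ either.

For $\delta\ge0$, define the generator and its one-dimensional model by
$$\mathcal L_\delta F(y)=\int_{|x|\le x^*}\{F(y+a(y)x)-F(y)\}k_\delta(x)\,dx,\qquad \mathcal M_\delta H(t)=\int_{\mathbb R^d}\{H(t+x_1)-H(t)\}k_\delta(x)\,dx.$$

We have $k_\delta(x)\le C(|x|+\delta)^{-d-\phi}$. The difference $k_0-k_\delta$ is even, is supported in $\{|x|\le\delta\}$, and is bounded in modulus by $Ck_0$. On each side of the sphere $|x|=\delta$, the radial derivative of $k_\delta$ is $\mathcal O((|x|+\delta)^{-d-\phi-1})$. Hence, if $|x|$ is small, $x'=x+\mathcal O(|x|^2)$ and $j=1+\mathcal O(|x|)$, then
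$$|j\,k_\delta(x')-k_\delta(x)|\le Cn_\delta(x),\qquad n_\delta(x)=|x|^{1-d-\phi}+\delta^{-d-\phi}\,\mathbb I\{||x|-\delta|\le C\delta^2\}. \tag{4}$$
The last term is absent if $\delta=0$. For $h\ge2\delta$, we have $\int_{|x|\le h}n_\delta\le Ch^{1-\phi}$.

Let $L\ge1$ bound $|a|$ and $|\nabla\varrho|$, and put $K=12L^2$. Fix a smooth $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $\{\varrho\le r_0/2\}$ and to $0$ on $\{\varrho\ge r_0\}$.

**Lemma A.1.**

*(i) For $-1<p<\phi$ there is $C_p>0$ such that $(\mathcal M_0r_+^p)(t)=-C_p\sin(\pi(s-p))\,t^{p-\phi}$ for $t>0$.*

*(ii) There is a locally bounded function $V$, zero on $(-\infty,0]$, such that $\mathcal M_1V=0$ on $(0,\infty)$ and*
$$V(t)=t^s+s\ell\,t^{s-1}+\mathcal O(t^{s-1-\eta})\qquad(t\to\infty).$$

*Proof.* (i) This is classical. The first marginal of $k_0$ is a multiple of $|r|^{-1-\phi}$. In terms of the analytically continued beta function,
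$$\int_{\mathbb R}\frac{(1+r)_+^p-1}{|r|^{1+\phi}}dr=B(1+p,-\phi)+B(-\phi,\phi-p)=\frac2\pi\,\Gamma(-\phi)\cos(\pi s)\,\Gamma(1+p)\Gamma(\phi-p)\sin\pi(s-p).$$

(ii) Let $\Lambda=\int k$, and let $S_n$ be the random walk whose step law is the first marginal of $k/\Lambda$. This law is symmetric and has a density. Let $Z$ be the renewal function of the ladder heights, extended by zero to $t<0$. Since the walk oscillates, $\mathcal M_1Z=0$ on $(0,\infty)$ [3].

The Spitzer–Baxter identity [10, Chapter XVIII] states that
$$\widehat Z(z):=\int_{[0,\infty)}e^{-zt}Z(dt)=\exp\sum_{n\ge1}n^{-1}\mathbb E[e^{-zS_n};S_n>0].$$
By symmetry and the Fourier representation of $e^{-z|t|}$, it becomes
$$\widehat Z(z)=\exp\{-\Pi_z[\log(\psi/\Lambda)]\},\qquad \Pi_z[g]=\frac z\pi\int_0^\infty\frac{g(\xi)}{z^2+\xi^2}\,d\xi. \tag{5}$$
We have $\Pi_z[\log(\xi^2+\alpha^2)]=\log(z+\alpha)$ for $\alpha\ge0$. Dominated convergence therefore gives
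$$\widehat Z(z)=(\Lambda/A)^{1/2}z^{-s}\,(1+\ell z+o(z))\qquad(z\to0). \tag{6}$$

To obtain a pointwise expansion, put
$$g(\xi)=\log(\psi(\xi)/\Lambda)+s\log(1+\xi^{-2}).$$
Near zero, $\psi/\psi_0-1$ is $|\xi|^{2-\phi}$ times a smooth function. Thus $g$ is $C^1$ there and $g''=\mathcal O(|\xi|^{-\phi})$. Away from zero, write $k$ as a compactly supported function of bounded variation plus a smooth function which equals $k_0$ for large $|x|$. This shows that $g$ is smooth there, and that $g$ and $g''$ are $\mathcal O(1/|\xi|)$ at infinity.

Choose $q$ with $\max\{\phi,1/2\}<1/q<1-\eta$. Then $g\in L^2$ and $g''\in L^q$. The inverse Fourier transform $\check g$ lies in $L^2$, and $t^2\check g\in L^{q/(q-1)}$ by the Hausdorff–Young inequality. Hölder's inequality gives $\int(1+|t|)^{1+\eta}|\check g|<\infty$. The weight is submultiplicative, so the signed measure
$$\Xi=\sum_{n\ge0}\frac{(-\check g\,\mathbb I_{(0,\infty)})^{*n}}{n!}$$
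satisfies $\int(1+r)^{1+\eta}|\Xi|(dr)<\infty$. Its total mass is $\exp(-\int_0^\infty\check g)>0$.

Since $\Pi_z[g]=\int_0^\infty e^{-zt}\check g(t)dt$, formula (5) reads $\widehat Z(z)=(1+1/z)^s\,\widehat\Xi(z)$. Hence
$$Z(t)=\int_{[0,t]}Z_0(t-r)\,\Xi(dr),\qquad Z_0(t)={}_1F_1(-s;1;-t).$$
By [19, §13.7], $\Gamma(1+s)Z_0(t)=t^s+s^2t^{s-1}+\mathcal O(t^{s-2})$. With $Z_0=0$ on $(-\infty,0)$, it follows that for $t\ge1$ and all $r\ge0$,
$$\big|\Gamma(1+s)Z_0(t-r)-t^s-s(s-r)t^{s-1}\big|\le C(1+r)^{1+\eta}t^{s-1-\eta}.$$
For $r\le t/2$ this is Taylor's formula, and for $r>t/2$ each term obeys the bound separately.

Integration against $\Xi$ gives $Z(t)=C(t^s+s\ell't^{s-1})+\mathcal O(t^{s-1-\eta})$ for some $C>0$ and some $\ell'$. As $\eta<s$, taking Laplace transforms and comparing with (6) shows that $\ell'=\ell$. Take $V=Z/C$ on $(0,\infty)$. $\square$

The next lemma compares the generator with its one-dimensional model. Let $\omega\in C^\gamma(\overline D)\cap C^1(D)$ vanish on $\{\varrho\ge r_0\}$, and put
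$$\|\omega\|_*=\|\omega\|_{C^\gamma}+\sup_D\varrho^{1-\gamma}|\nabla\omega|.$$
For $H$ vanishing on $(-\infty,0]$, define on $D$
$$\mathcal E_\delta[H]=\mathcal L_\delta\big(\omega\,H(\varrho)\big)-\omega\,(\mathcal M_\delta H)(\varrho).$$
When $\delta=0$, we take $H$ to be $C^1$ on $(0,\infty)$.

**Lemma A.2.** *Let $-1<q\le s$, $\delta\ge0$, $y\in D$ and $t=\varrho(y)$. Suppose that $|H(r)|\le(r+\delta)^q$ for $r>0$. Alternatively, suppose that $|H(r)|\le r^q$ for $r>0$ and that $t\ge K\delta$. Then*
$$|\mathcal E_\delta[H](y)|\le C\|\omega\|_*\,(t+\delta)^{q-\phi+\gamma}.$$

*Proof.* Take $\|\omega\|_*=1$, and write $a=a(y)$ and $h=3\max\{t/K,\delta\}$. Thus $h$ is comparable to $t+\delta$. For a unit vector $e$, put
$$\overline H(x)=|H(\varrho(y+ax))|+|H(t+e\cdot x)|+|H(t)|.$$
Under either hypothesis, $\overline H\le Ch^q$ on $\{|x|\le h\}$.

For $R\ge h$, the first two terms of $\overline H$ have integral at most $CR^{d+q}$ over $\{|x|\le R\}$. This is clear if $q\ge0$. If $q<0$, use that $\{|x|\le R:0<\varrho(y+ax)<r\}$ has volume at most $CrR^{d-1}$ for $r\le R$, and likewise for $t+e\cdot x$. Since $q+\gamma<\phi$ and $\gamma<\phi$, summation over dyadic annuli gives
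$$\int_{|x|>h}\overline H(x)\,|x|^{\gamma-d-\phi}dx\le Ch^{q-\phi+\gamma}. \tag{7}$$

Now $\mathcal E_\delta[H](y)=I_1+\omega(y)I_2$, where
$$I_1=\int_{|x|\le x^*}\{\omega(y+ax)-\omega(y)\}H(\varrho(y+ax))k_\delta(x)\,dx,\qquad I_2=\mathcal L_\delta(H(\varrho))(y)-\mathcal M_\delta H(t).$$
Only points $y+ax\in D$ contribute to $I_1$, and its part over $|x|>h$ is bounded by (7). On $|x|\le h$ there are two cases. If $t\ge K\delta$, the increment of $\omega$ is at most $Ch^{\gamma-1}|x|$. If $t<K\delta$, it is at most $C\delta^\gamma$, and $\int k_\delta\le C\delta^{-\phi}$. In both cases $|I_1|\le Ch^{q-\phi+\gamma}$.

For $I_2$ we may assume $t<r_0$. By (2), $e=a^T\nabla\varrho(y)$ is a unit vector. As $k$ is radial, $x_1$ may be replaced by $e\cdot x$ in $\mathcal M_\delta$. The map
$$\Psi(x)=x+\{\varrho(y+ax)-t-e\cdot x\}\,e$$
satisfies $t+e\cdot\Psi(x)=\varrho(y+ax)$, $\Psi(x)=x+\mathcal O(|x|^2)$ and $D\Psi(x)=I+\mathcal O(|x|)$. It is a diffeomorphism on a ball of small fixed radius $r_1<x^*$. Changing variables on that ball and using (4), we obtain
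$$|I_2|\le C\int_{|x|\le2r_1}\overline H\,n_\delta\,dx+C\int_{|x|>r_1/2}\overline H\,k_0\,dx.$$
Both kernels have mass at most $Ch^{1-\phi}$ on $\{|x|\le h\}$. Both are at most $C|x|^{\gamma-d-\phi}$ on $\{|x|>h\}$. So (7) gives $|I_2|\le Ch^{q-\phi+\gamma}$. $\square$

For $\delta>0$, let $\mathcal A_\delta$ be $\mathcal L_\delta$ acting on bounded Borel functions on $E=D_{\theta\delta}$, extended by zero. Then $u^{\delta,\theta}[f](T,\cdot)=e^{T\mathcal A_\delta}f$ on $E$. Write $R_\delta(\lambda)=(\lambda-\mathcal A_\delta)^{-1}$.

**Lemma A.3.** *There is $\mu\ge2$ such that $R_\delta(\lambda)$ exists for all $\lambda$ in*
$$\Sigma=\{\mu+re^{i\alpha}:r\ge0,\ |\alpha|\le3\pi/4\}.$$
*For each $p\in(s-1,0]$ there are $C,N$ such that, for $\lambda\in\Sigma$,*
$$|g|\le(\varrho+\delta)^{p-\phi}\quad\Longrightarrow\quad|R_\delta(\lambda)g|\le C|\lambda|^N(\varrho+\delta)^p.$$

*Proof. Step 1: an $L^2$ bound.* Write $\mathcal A_\delta=J-\Lambda_\delta$. Here $\Lambda_\delta$ is the total jump rate, and $J$ has kernel
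$$J(y,y')=|\det a(y)|^{-1}k_\delta(x)\,\mathbb I\{|x|\le x^*\},\qquad x=a(y)^{-1}(y'-y).$$
Near the diagonal, apply (4) with $x'=a(y')^{-1}(y'-y)$. Away from it, $J$ is bounded. Hence
$$\sup_{y\in D}\int_D|J(y,y')-J(y',y)|\,dy'\le C_1.$$
By Schur's test on $L^2(E)$, the antisymmetric part of $J$ has norm at most $C_1$, and the symmetric part has norm at most $\Lambda_\delta+C_1$. So the numerical range of $\mathcal A_\delta$ lies in $\{\operatorname{Re}z\le C_1,\ |\operatorname{Im}z|\le C_1\}$. With $\mu=2C_1+2$, this gives
$$|\langle(\lambda-\mathcal A_\delta)v,v\rangle|\ge\|v\|_2^2\qquad(\lambda\in\Sigma). \tag{8}$$
Thus $\lambda-\mathcal A_\delta$ has an inverse of norm at most $1$ on $L^2(E)$.

*Step 2: an $L^\infty$ bound.* For bounded $g$, the identity $(\lambda+\Lambda_\delta)v=g+Jv$ determines a unique bounded version of the $L^2$ solution. Put $R=c|\lambda|^{-1/\phi}$, with $c$ so small that $\Lambda':=\nu(|x|>R)\ge2|\lambda|$.

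If $\delta\ge R$, use $|\lambda+\Lambda_\delta|\ge\Lambda_\delta/\sqrt2$ and $\|Jv\|_\infty\le C\delta^{-\phi-d/2}\|v\|_2$. If $\delta<R$, separate the jumps larger than $R$ to get
$$(\Lambda_\delta-|\lambda|)\|v\|_\infty\le\|g\|_\infty+(\Lambda_\delta-\Lambda')\|v\|_\infty+CR^{-\phi-d/2}\|v\|_2.$$
In both cases $\|R_\delta(\lambda)g\|_\infty\le C|\lambda|^N\|g\|_\infty$.

*Step 3: weights.* Let $H(r)=(r+M\delta)^p\,\mathbb I\{r>0\}$ with $M\ge2$. For $t>0$ and $t'=t+M\delta$, Lemma A.1(i) and Taylor's formula give
$$\mathcal M_\delta H(t)\le(\mathcal M_\delta r_+^p)(t')\le-c\,t'^{\,p-\phi}+C\delta^{2-\phi}t'^{\,p-2}.$$
Fix $M$ so large that the right side is at most $-c(t+\delta)^{p-\phi}$, with a new $c>0$. Put $F=\zeta H(\varrho)+\mathbb I_D$. By Lemma A.2 with $\omega=\zeta$, on $D$ we have
$$(\mu'-\mathcal L_\delta)F\ge\mu'+c\zeta(\varrho+\delta)^{p-\phi}-C(\varrho+\delta)^{p-\phi+\gamma}\ge\tfrac c2(\varrho+\delta)^{p-\phi}$$
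for every sufficiently large constant $\mu'$. Now $F\ge0$ everywhere, $F\le C(\varrho+\delta)^p$ on $D$, and $G=R_\delta(\mu')$ preserves positivity. This proves the assertion for $\lambda=\mu'$.

Apply it successively with the exponents $\min\{p+j\phi,0\}$, $j\ge0$, using a common $\mu'$. For some fixed $m$, we get $|G^jg|\le C(\varrho+\delta)^p$ for $1\le j\le m$, and $|G^mg|\le C$. Step 2 and the identity
$$R_\delta(\lambda)=\sum_{j=1}^{m}(\mu'-\lambda)^{j-1}G^j+(\mu'-\lambda)^mR_\delta(\lambda)G^m$$
complete the proof. $\square$

We now turn to the exact equation. Let $\mathcal L^\infty$ be $\mathcal L_0$ with $x^*=\infty$. Then
$$\mathcal L^\infty=\mathcal L_0+\mathcal K-\lambda^*,\qquad \mathcal Kv(y)=\int_{|x|>x^*}v(y+a(y)x)k_0(x)\,dx,\qquad\lambda^*=\int_{|x|>x^*}k_0.$$
For a radial $\chi\in C_c^\infty$ equal to $1$ near zero, put
$$Pv(y)=-\mathcal L^\infty v(y)+\int v(y+a(y)x)(1-\chi(x))k_0(x)\,dx.$$
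The symbol of $P$ is smooth, and it differs from $A|a(y)^T\xi|^{2s}$ by a term which decreases rapidly as $|\xi|\to\infty$. So $P$ is a classical, even, strongly elliptic pseudodifferential operator of order $2s$.

We use three known facts. The first two, due to Hörmander and Grubb, are in [13]; see [14, Theorems 2.2 and 2.5, (2.13), (2.20)].

**(G1)** $P(\varrho_+^s)|_D\in C^\infty(\overline D)$.

**(G2)** Let $2\le q<\infty$. Suppose that $v\in L^q$ vanishes off $D$ and that $Pv|_D\in L^q(D)$. Then $v$ lies in the transmission space $H_q^{s(2s)}(\overline D)$, with norm at most $C(\|Pv\|_{L^q(D)}+\|v\|_{L^q})$. This space embeds in the Bessel potential space $H_q^s(\mathbb R^d)$. For $s>1/q$ it also embeds in $\dot H_q^{2s}(\overline D)+\varrho_+^sH_q^s(D)$, where the dot means support in $\overline D$.

By Sobolev embedding, the last space embeds in $\varrho_+^sC^\gamma(\overline D)$ when $q$ is large.

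**(I)** For concentric balls $B'\Subset B$ and $\alpha\ge0$, in Hölder–Zygmund norms,
$$\|h\|_{C_*^{\alpha+\phi}(B')}\le C\Big(\|\mathcal L^\infty h\|_{C_*^\alpha(B)}+\sup_z\frac{|h(z)|}{(1+|z|)^{s+\gamma}}\Big).$$
The constant depends on $a$ only through the bounds in Assumption 2.1(ii).

This is interior elliptic regularity [21, Chapter 13, §8], applied to $h$ times a cut-off. The rest of $h$ enters through a smooth kernel which decays like $|z|^{-d-\phi}$, and $s+\gamma<\phi$.

**Lemma A.4.** *Let $\sigma\in\{1-s,1+\eta\}$, $f\in C^\sigma(\overline D)$ and $\lambda\in\Sigma$. Write $Q_\sigma$ for any bound of the form $C|\lambda|^N\|f\|_{C^\sigma}$. There is a unique $v=v_\lambda\in\dot H_2^s(\overline D)$ with $(\lambda-\mathcal L_0)v=f$ in $D$. For some fixed $q_0<\infty$,*
$$\|v\|_\infty\le C|\lambda|^N\|f\|_{L^{q_0}(D)}. \tag{9}$$
*Moreover $v=w\varrho_+^s$, where $\|w\|_{C^\gamma(\overline D)}\le Q_\sigma$ and, for $y\in D$ and $t=\varrho(y)$,*
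$$\|w(y+t\,\cdot)-w(y)\|_{C^{\sigma+\phi}(|z|\le1/(4L))}\le Q_\sigma\,t^\gamma. \tag{10}$$

*Proof.* The operator $\mathcal L_0+P$ is a constant plus an integral operator with bounded kernel. By Gårding's inequality, $\lambda-\mathcal L_0$ is Fredholm of index zero from $\dot H_2^s(\overline D)$ to its dual. Inequality (8) passes to the limit $\delta\to0$ on $C_c^\infty(D)$, and extends to $\dot H_2^s(\overline D)$ by density. This gives existence, uniqueness and $\|v\|_2\le\|f\|_2$.

Whenever $v\in L^q$, the equation gives
$$\|Pv\|_{L^q(D)}\le\|f\|_{L^q}+C|\lambda|\,\|v\|_{L^q}.$$
Finitely many applications of (G2) and Sobolev embedding prove (9), with any fixed $q_0>d/s$. One more application gives $\|w\|_{C^\gamma}\le Q_\sigma$. In particular $\|v\|_{C^\gamma(\mathbb R^d)}\le Q_\sigma$.

Next we show that $\|\mathcal Kv\|_{C^{1+\gamma}(\overline D)}\le Q_\sigma$. For smooth $v$,
$$\partial_{y_j}[v(y+a(y)x)]=a^{-1}(e_j+\partial_ja\,x)\cdot\nabla_x[v(y+a(y)x)].$$
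Integration by parts in $x$ expresses $\nabla\mathcal Kv$ as integrals of $v(y+a(y)x)$ against smooth kernels, on $\{|x|>x^*\}$ and on its boundary. Only bounded $x$ contribute. These integrals have $C^\gamma$ norm at most $C\|v\|_{C^\gamma}$, and the claim follows by mollification.

In $D$ we have
$$\mathcal L^\infty v=(\lambda-\lambda^*)v+\mathcal Kv-f.$$
Use the variable $z$ given by $y'=y+tz$. The coefficient becomes $a(y+tz)$, which satisfies Assumption 2.1(ii) uniformly in $y$. The right side is multiplied by $t^\phi$, and the equation holds for $|z|<1/(2L)$. Finitely many applications of (I) on shrinking balls bound $v(y+t\,\cdot)$ by $Q_\sigma$ in $C^\sigma(|z|\le1/(3L))$.

Finally, put $h(z)=(v-w(y)\varrho_+^s)(y+tz)$. The Hölder bound on $w$ gives
$$|h(z)|\le Q_\sigma t^{s+\gamma}(1+|z|)^{s+\gamma}.$$
By (G1) and the previous paragraph, the rescaled operator applied to $h$ has $C^\sigma$ norm at most $Q_\sigma t^\phi\le Q_\sigma t^{s+\gamma}$ on $|z|\le1/(3L)$. Then (I) bounds $h$ by $Q_\sigma t^{s+\gamma}$ in $C^{\sigma+\phi}(|z|\le1/(4L))$. Division by $\varrho(y+tz)^s$ proves (10). $\square$

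Since $1<\sigma+\phi<2$, we have $v\in C^1(D)$, and the equation holds pointwise. From now on,
$$\omega=\zeta w,\qquad v^\circ=(1-\zeta)v,\qquad b=s(\ell-\theta),\qquad V_\delta(r)=\delta^sV(r/\delta-\theta).$$
The function $\omega$ also satisfies (10), and $\|\omega\|_*\le Q_{1-s}$. By Lemma A.1(ii), $\mathcal M_\delta V_\delta=0$ on $(\theta\delta,\infty)$, and $|V_\delta(r)|\le C(r+\delta)^s$ for $r>0$. The same lemma gives
$$V_\delta(r)=r_+^s+b\delta\,r_+^{s-1}+W_\delta(r),\qquad|W_\delta(r)|\le C\delta^{1+\eta}r_+^{s-1-\eta}. \tag{11}$$
When $r/\delta$ is bounded, each term in (11) obeys this bound separately.

Define
$$\tilde v=v^\circ+\omega V_\delta(\varrho),\qquad g=(\lambda-\mathcal L_0)(\omega\varrho_+^{s-1}),\qquad g_\delta=g\,\mathbb I\{\varrho\ge K\delta\}.$$
The function $\tilde v$ is bounded and vanishes off $E$, and $g$ is continuous in $D$. Since $\mathcal M_0r_+^{s-1}=0$ on $(0,\infty)$, Lemma A.2 gives
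$$g=\lambda\omega\varrho^{s-1}-\mathcal E_0[r_+^{s-1}],\qquad|g|\le Q_{1-s}\,\varrho^{-1-s+\gamma}. \tag{12}$$

**Lemma A.5.** *If $f\in C^{1+\eta}(\overline D)$ and $\lambda\in\Sigma$, then on $E$*
$$\big|(\lambda-\mathcal A_\delta)\tilde v-f-b\delta g_\delta\big|\le Q_{1+\eta}\,\delta^{1+\eta}(\varrho+\delta)^{-1-s+\gamma-\eta}.$$

*Proof.* Write $Q=Q_{1+\eta}$, $\beta=1+\eta+\phi$ and $t=\varrho(y)$. On $E$ we have
$$\mathcal A_\delta\tilde v=\mathcal L_\delta v^\circ+\mathcal E_\delta[V_\delta],$$
and Lemma A.4 gives $\|v^\circ\|_{C^\beta(\mathbb R^d)}\le Q$.

If $t<K\delta$, the asserted bound has order $Q\delta^{\gamma-s}$. Lemma A.2 with $q=s$ gives this bound for $\mathcal E_\delta[V_\delta]$. The remaining terms are at most $Q$.

Let $t\ge K\delta$. As $\mathcal M_0r_+^s=0$ on $(0,\infty)$, we have $f=\lambda v-\mathcal L_0v^\circ-\mathcal E_0[r_+^s]$. By (11) and (12), the expression to be estimated equals
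$$\lambda\omega W_\delta(t)-\mathcal E_\delta[W_\delta]+(\mathcal L_0-\mathcal L_\delta)v^\circ+(\mathcal E_0-\mathcal E_\delta)[r_+^s]+b\delta\,(\mathcal E_0-\mathcal E_\delta)[r_+^{s-1}].$$
The first term is controlled by (11). The second is controlled by (11) and Lemma A.2 with $q=s-1-\eta>-1$. Since $k_0-k_\delta$ is even, the third is at most $Q\delta^{\beta-\phi}=Q\delta^{1+\eta}$.

For the last two terms, let $q\in\{s,s-1\}$ and $e=a(y)^T\nabla\varrho(y)$. Then
$$(\mathcal E_0-\mathcal E_\delta)[r_+^q](y)=\int_{|x|<\delta}j(x)\,(k_0-k_\delta)(x)\,dx,$$
where
$$j(x)=\{\omega(y+ax)-\omega(y)\}\varrho(y+ax)^q+\omega(y)\{\varrho(y+ax)^q-(t+e\cdot x)^q\}.$$
Apply (10) to the first summand. The second is at most $Qt^{q-1}|x|^2$ in modulus. Together these give
$$|j(x)+j(-x)|\le Q|x|^\beta t^{q+\gamma-\beta},$$
so the integral is at most $Q\delta^{1+\eta}t^{q+\gamma-\beta}$. For $q=s$ this is the required bound. For $q=s-1$, the extra factor $\delta\le t$ gives the same bound. $\square$

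**Proof of Theorem 3.2.** Constants may now depend on $T$ and on a compact subset of $D$ containing $y$. In Steps 1 and 2, $f\in C^{1+\eta}(\overline D)$, and all limits are locally uniform in $y$.

*Step 1: expansion of the resolvent.* Apply Lemma A.3, with $p=s-1+\gamma-\eta$, to the residual in Lemma A.5. Together with (11), this gives
$$R_\delta(\lambda)f=v_\lambda+b\delta\,\{\omega\varrho^{s-1}-R_\delta(\lambda)g_\delta\}+\mathcal O(Q_{1+\eta}\delta^{1+\eta}). \tag{13}$$
By (12) and Lemma A.3 with $p=s-1+\gamma$, on all of $E$ we have
$$|R_\delta(\lambda)g_\delta|\le Q_{1-s}\,\varrho^{s-1+\gamma}. \tag{14}$$
In particular $R_\delta(\lambda)f\to v_\lambda$.

This convergence holds for every $h\in C_c^\infty(D)$ in place of $f$. By (12), such functions approximate $g$ in the norm $\sup\varrho^{1+s-\gamma/2}|\cdot|$. Also $g_\delta-h=(g-h)\mathbb I\{\varrho\ge K\delta\}$ for small $\delta$. Lemma A.3 with $p=s-1+\gamma/2$ therefore shows that $R_\delta(\lambda)g_\delta$ converges. Its limit $z_\lambda$ satisfies (14) and does not depend on $k$ or $\theta$.

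*Step 2: inversion.* Orient $\partial\Sigma$ upwards. As $\mathcal A_\delta$ is bounded,
$$u^{\delta,\theta}[f](T,y)=\frac1{2\pi i}\int_{\partial\Sigma}e^{\lambda T}R_\delta(\lambda)f(y)\,d\lambda.$$
The factor $e^{\lambda T}$ decays exponentially on the contour, while all our bounds are polynomial in $\lambda$. So the left side converges to
$$\bar u(T,y)=\frac1{2\pi i}\int_{\partial\Sigma}e^{\lambda T}v_\lambda(y)\,d\lambda. \tag{15}$$
This function is continuous in $T>0$. By bounded convergence, its Laplace transform at real $\lambda\ge\mu$ is $v_\lambda(y)$.

Let $\tau$ and $\tau_n$ be the exit times of $Y$ from $D$ and $D_{1/n}$. By quasi-left-continuity, $\tau_n\uparrow\tau$. Apply Dynkin's formula up to $\tau_n$, noting that $|v_\lambda|\le Cn^{-s}$ off $D_{1/n}$. In the limit,
$$v_\lambda(y)=\mathbb E\int_0^\tau e^{-\lambda t}f(Y_t)\,dt.$$
Since $u[f](\cdot,y)$ is right-continuous, uniqueness of Laplace transforms gives $\bar u=u[f]$.

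Put $B_\delta[f]=\delta^{-1}(u^{\delta,\theta}[f]-u[f])(T,y)$. Integrating (13) and using (14), we obtain
$$|B_\delta[f]|\le C|\ell-\theta|\,\|f\|_{C^{1-s}}+C\delta^\eta\|f\|_{C^{1+\eta}}. \tag{16}$$
This proves (iii). By dominated convergence, $B_\delta[f]\to(\ell-\theta)U[f]$, where
$$U[f](T,y)=\frac s{2\pi i}\int_{\partial\Sigma}e^{\lambda T}\Big(\frac{\zeta v_\lambda}{\varrho}-z_\lambda\Big)(y)\,d\lambda,\qquad|U[f]|\le C\|f\|_{C^{1-s}}. \tag{17}$$
Any two choices of $(k,\theta)$ admit a common $\mu$, so $U$ does not depend on that choice. This proves (i) for $f\in C^{1+\eta}$.

*Step 3: Lipschitz payoffs.* Extend $f$ to a bounded Lipschitz function on $\mathbb R^d$. It is a $C^{1-s}$ limit of smooth functions, so (17) defines $U[f]$ by continuity. Let $j_\varepsilon\ge0$ be a standard even mollifier of radius $\varepsilon$, and put
$$e_\varepsilon(y)=\sup_{|y'-y|\le\varepsilon}|f-f*j_\varepsilon|(y'),\qquad f_\varepsilon^\pm=(f\pm e_\varepsilon)*j_\varepsilon.$$
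Then $f_\varepsilon^-\le f\le f_\varepsilon^+$ and $e_\varepsilon\le C\varepsilon$. Consequently
$$\|f_\varepsilon^\pm\|_{C^{1+\eta}}\le C\varepsilon^{-\eta},\qquad \|f_\varepsilon^\pm-f\|_{C^{1-s}}\to0.$$
The ratio $(f_\varepsilon^+-f_\varepsilon^-)/\varepsilon$ is bounded, and it tends to zero wherever $f$ is differentiable. Rademacher's theorem, (9) and (15) therefore give $u[f_\varepsilon^+-f_\varepsilon^-]=o(\varepsilon)$.

Take $\varepsilon=M\delta$ with $M$ fixed. Prices are monotone in the payoff, so
$$B_\delta[f_\varepsilon^-]-o(1)\le B_\delta[f]\le B_\delta[f_\varepsilon^+]+o(1).$$
For any smooth $h$, applying (16) to $f_\varepsilon^\pm-h$ gives
$$\limsup_{\delta\to0}\big|B_\delta[f_\varepsilon^\pm]-(\ell-\theta)U[h]\big|\le C\|f-h\|_{C^{1-s}}+CM^{-\eta}.$$
Letting $h\to f$ in $C^{1-s}$ and $M\to\infty$ proves (i).

*Step 4: positivity.* For $f\ge0$, put
$$\Delta_\delta=\delta^{-1}\big(u^{\delta,0}[f]-u^{\delta,1}[f]\big)\ge0.$$
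By (i), $\Delta_\delta\to U[f]$, so $U$ is a positive linear functional. It therefore suffices to treat $0\le f\in C_c^\infty(D)$ with $f\not\equiv0$.

Write $u=u[f]$. By (15) and Lemma A.4, $u$ is analytic in $t>0$ and satisfies $\partial_tu=\mathcal L_0u$ in $D$. Also $\partial_tu(t,\cdot)=\mathcal O(\varrho^s)$. We claim that for each $t>0$ there is $\varepsilon>0$ with
$$u(t,\cdot)\ge\varepsilon\varrho_+^s. \tag{18}$$

First, $u(t,\cdot)\not\equiv0$. Otherwise the Markov property and analyticity would give $u\equiv0$, contrary to $u(0+,\cdot)=f$. If $u(t,y)=0$ at some $y\in D$, then
$$0=\partial_tu(t,y)=\int u(t,y+a(y)x)\,\nu(dx),$$
so $u(t,\cdot)$ vanishes near $y$. As $D$ is connected, it follows that $u(t,\cdot)>0$ in $D$.

Suppose that (18) fails. Then for every $\varepsilon>0$, the function $u(t,\cdot)-\varepsilon\varrho_+^s$ has a negative global minimum at some $y_\varepsilon\in D$. Along a sequence $\varepsilon\to0$, these points converge to some $y_*\in\partial D$. By (G1), $\mathcal L_0\varrho_+^s$ is bounded in $D$, so
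$$\mathcal L_0\big(u(t,\cdot)-\varepsilon\varrho_+^s\big)(y_\varepsilon)\to0.$$
The integrand defining the left side is non-negative. Fatou's lemma gives $\int u(t,y_*+a(y_*)x)\,\nu(dx)=0$, which contradicts positivity in $D$. This proves (18).

By (14) and (17), near $\partial D$ we have
$$U[f](T/2,\cdot)=s\,u(T/2,\cdot)/\varrho+\mathcal O(\varrho^{s-1+\gamma}).$$
By (18), this blows up at the boundary, like the large solutions of [1]. In particular it exceeds $1$ on some closed ball in $D$. Since $\Delta_\delta(T/2,\cdot)$ converges locally uniformly, there is $0\le h\in C_c^\infty(D)$, $h\not\equiv0$, with $\Delta_\delta(T/2,\cdot)\ge h$ for small $\delta$. The Markov property at time $T/2$ gives
$$\Delta_\delta(T,y)\ge u^{\delta,1}\big[\Delta_\delta(T/2,\cdot)\big](T/2,y)\ge u^{\delta,1}[h](T/2,y).$$
Let $\delta\to0$ and apply (18) to $h$. This gives $U[f](T,y)\ge u[h](T/2,y)>0$, which proves (ii). $\square$
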